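\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\usepackage{hyperref}

\renewcommand{\geq}{\geqslant}
\renewcommand{\leq}{\leqslant}
\newcommand{\R}{\mathbb R}
\newcommand{\1}{\mathbf 1}
\newcommand{\V}{\mathcal V}
\newcommand{\W}{\mathcal W}
\newcommand{\G}{\mathcal G}
\newcommand{\Reg}{\mathcal R}
\newcommand{\N}{\mathcal N}
\newcommand{\Vol}{\mathrm{Vol}}
\newcommand{\eps}{\varepsilon}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{Walrasian prices before the deadline:\\ rational bargaining on an Eid souk with several goods}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
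\maketitle

\begin{abstract}
We study the kinetic souk of Riane and David with rational agents and several goods. A continuum of buyers and sellers, with private values and quasi-linear utilities, meet at rate $\beta$ per pair until a deadline $T$, and make take-it-or-leave-it offers. Waiting is free and trades are final. Each seller brings one unit. Each buyer wants at most one unit of each good, and may regard the goods as substitutes or as complements. If the costs have densities bounded below, equilibria exist, and all of them approach the Walrasian outcome as $\beta T\to\infty$. If costs and valuations have densities bounded above and below on their whole range, every equilibrium loses a surplus of order $(\beta T)^{-2}$, and its volumes and average prices are within $O((\beta T)^{-1})$ of the Walrasian ones. This order of loss is optimal, even for a fully informed planner subject to the same random meetings. Under the same assumptions, price-taking at any posted prices, including the Walrasian prices, loses a surplus of order at least $(\beta T)^{-1}$.
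\end{abstract}

\tableofcontents

\section{Introduction}

The eighth problem of Smale \cite{Smale} asks for a theory of general equilibrium in which prices move. The t\^atonnement is an unsatisfactory answer: nobody sets the prices, nobody trades until they have settled, and with complementary goods they may never settle \cite{Scarf}. One would like to know whether the agents themselves, meeting in pairs and trading irreversibly, bring several interdependent markets to equilibrium, and how many meetings this takes.

Riane and David \cite{RD} gave this question a concrete form, modelled on the sheep markets which precede Eid al-Adha. A fixed population meets at random, those who trade go home, and the market empties according to a Boltzmann-type equation with losses. There is one good, and the agents follow a mechanical rule of concessions. The first version of \cite{RD} conjectured that the closing prices and the volume become Walrasian when concessions are slow. The revised version shows that this can fail, and that the excess of trades observed by Chamberlin \cite{Chamberlin} can persist. Two of the directions proposed in the first version are rational expectations and interdependent markets, with complementarity singled out as the main obstacle to the latter.

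Rational agents are the subject of the theory of dynamic matching and bargaining. Gale obtained Walrasian outcomes in exchange economies without frictions \cite{Gale86}, and in the limit of small frictions for one good under complete information \cite{Gale87}. Under private information, most results concern steady states, where newcomers replace those who leave. Satterthwaite and Shneyerov \cite{SS07,SS08} proved convergence for one good, and Lauermann \cite{Lauermann} identified general conditions for it. Shneyerov and Wong \cite{SW} found the rate for one good: it is linear in the time between meetings, and no bargaining mechanism is faster in their model. Atakan \cite{Atakan} proved that steady-state prices are asymptotically Walrasian when buyers purchase bundles from sellers of single units. For a market without newcomers, Moreno and Wooders \cite{MW} proved convergence of prices with one good and two types of buyers. To our knowledge, no rate was known for a market which empties under two-sided private information, even with one good, nor for bargaining over complementary goods.

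The souk raises two difficulties. Since nobody enters, nothing guarantees in advance that an agent who refuses an offer will find another partner. And a buyer of complementary goods must pay for the first one before he knows whether he will find the others in time. We show that neither difficulty affects the order of the loss. Let $\beta$ be the meeting rate and $T$ the deadline, so that $\beta T$ measures the number of meetings available to an agent.

\begin{enumerate}
\item[\emph{i}.] Section \ref{sec:model} couples the kinetic equation with the optimality equations of the agents. Each seller brings one unit of one of $d$ goods, and each buyer has an arbitrary bounded valuation over sets of goods.
\item[\emph{ii}.] Section \ref{sec:existence} proves that an equilibrium exists when the distributions of costs have no atoms.
\item[\emph{iii}.] Section \ref{sec:long} proves that all equilibria become Walrasian, whatever the distribution of valuations, if the costs have densities bounded below (Theorem \ref{thm:general}). The main result, Theorem \ref{thm:main}, assumes in addition that each good has some buyers who want only that good, with values of density bounded below, and that few agents are almost indifferent at the Walrasian prices. Every equilibrium then loses a surplus $O((\beta T)^{-2})$, and Chamberlin's biases of volume and of price are $O((\beta T)^{-1})$. All these assumptions hold when costs and valuations have densities bounded above and below on their whole range.
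\item[\emph{iv}.] Section \ref{sec:optimal} proves, under the same assumptions, that no trading rule improves on the order $(\beta T)^{-2}$, and that price-taking at posted prices loses at least the order $(\beta T)^{-1}$. When $\beta T$ is large, bargaining is therefore more efficient than price-taking at the exact Walrasian prices.
\end{enumerate}

The central step is a lower bound on supply and demand which holds at all times, however many agents have left (Lemma \ref{lem:depth}). It forces the extreme reservation prices to satisfy a Riccati inequality, so that a wide price bracket would blow up before the deadline. We rely on several known ideas: dynamic reservation prices and the envelope formula \cite{Myerson,SS07}, the study of extreme reservation prices under random offers \cite{SW}, and the quadratic loss caused by a small price error, which is familiar from large double auctions \cite{RSW}.

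Our agents know the aggregate evolution of the market, as in a mean field game \cite{LL}, and their utilities are quasi-linear. We therefore do not claim to solve Smale's problem. Our only friction is the deadline, whereas waiting is costly in \cite{SW}, so the two rates measure different frictions.

\section{The souk with rational agents}\label{sec:model}

There are $d\geq1$ goods, for instance sheep of several breeds, fodder and transport. The souk is open during $[0,T]$. Agents are risk neutral, do not discount, and do not resell. We fix $R>0$, and write $\|\cdot\|$ for the total variation of a measure.

\subsection{Agents}

A \emph{basket} is a set $A\subset\{1,\dots,d\}$. We write $A+j=A\cup\{j\}$, and $q_A=\sum_{j\in A}q_j$ for $q\in\R^d$. A \emph{buyer} has a valuation in the compact set
\[
\V=\big\{v:\ v(\emptyset)=0,\ \ |v(A+j)-v(A)|\leq R\ \text{ for all }A,j\big\}\subset\R^{2^d-1},
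\]
endowed with the supremum norm. His payoff is the value of his basket at time $T$, minus his payments. His state is $\omega=(v,A)$, where $A$ is his current basket. Let $\Omega$ be the set of states, and $\Omega_j=\{(v,A):j\notin A\}$.

A \emph{seller} of good $j$ brings one unit and has a cost $c\in[0,R]$. He receives the price if he sells, and keeps the value $c$ otherwise.

The initial distributions are nonzero finite measures, $\mu$ on $\V$ and $\nu_j$ on $[0,R]$. Throughout the paper, \emph{the measures $\nu_j$ have no atoms}. We set $N_s=\sum_j\|\nu_j\|$.

\subsection{The kinetic equation}

Let $f(t)$ be the distribution of the buyers on $\Omega$, and $g_j(t)$ that of the remaining sellers of good $j$. Buyers in $\Omega_j$ meet these sellers at rate $\beta>0$ per pair. A \emph{trading rule} is a family of Borel functions $\tau_j(t,\omega,c)\in[0,1]$, the probabilities that a meeting ends with a trade. The nonnegative measures $f$ and $g_j$ satisfy
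\begin{equation}\label{eq:kin}
\begin{cases}
\displaystyle\frac{d}{dt}\int\phi\,df(t)=\beta\sum_j\iint_{\Omega_j\times[0,R]}\tau_j\,\big(\phi(v,A+j)-\phi(v,A)\big)\,df(t)\,dg_j(t),\\[3mm]
\displaystyle\frac{d}{dt}\int\psi\,dg_j(t)=-\beta\iint_{\Omega_j\times[0,R]}\tau_j\,\psi(c)\,df(t)\,dg_j(t),
\end{cases}
\end{equation}
for all bounded Borel $\phi$ and $\psi$, with $f(0)=\mu\otimes\delta_\emptyset$ and $g_j(0)=\nu_j$. All differential equations are understood in integral form. The marginal of $f(t)$ in $v$ remains $\mu$, and the volume of good $j$ traded before $t$ is
\begin{equation}\label{eq:vol}
\Vol_j(t)=f(t)\{j\in A\}=\|\nu_j\|-\|g_j(t)\|.
\end{equation}
For $d=1$, meetings and exits are those of \cite{RD}.

\subsection{The bargaining rule}

In each meeting, the buyer names a price with probability $\theta\in(0,1)$, and the seller does so otherwise. The other agent accepts or refuses. Neither observes the state of his partner.

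Let $U(t,v,A)$ be the expected continuation payoff of a buyer, and $y_j(t,c)$ that of a seller who has not yet sold. The seller accepts a price $p$ if $p\geq y_j(t,c)$. The buyer accepts it if
\[
p\leq x_j(t,v,A):=U(t,v,A+j)-U(t,v,A).
\]
We call $x_j$ and $y_j$ the \emph{reservation prices}. The current demand and supply are
\[
D_j(t,p)=f(t)\{\omega\in\Omega_j:x_j(t,\omega)\geq p\},\qquad S_j(t,p)=g_j(t)\{c:y_j(t,c)\leq p\}.
\]
Prices are chosen in $[0,R]$. A bid $p$ is \emph{optimal} if $p\leq x_j^+$ and $p$ maximizes $(x_j-p)^+S_j(t,p)$. An asking price $p$ is \emph{optimal} if $p\geq y_j$ and $p$ maximizes $(p-y_j)^+D_j(t,p)$. Optimal offers exist, by upper semicontinuity.

Let $b_j(t,\omega;dp)$ and $a_j(t,c;dp)$ be the laws of the bids and of the asking prices. The outcome of a meeting is described by
\begin{equation}\label{eq:pi}
\pi_j(t,\omega,c;dp)=\theta\,\1_{\{p\geq y_j\}}\,b_j(t,\omega;dp)+(1-\theta)\,\1_{\{p\leq x_j\}}\,a_j(t,c;dp),\qquad\tau_j=\pi_j([0,R]).
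\end{equation}
The best expected gains per unit of time, for a buyer with reservation price $x$ and a seller with reservation price $y$, are
\begin{equation}\label{eq:HJ}
\begin{aligned}
H_j(t,x)&=\beta\theta\max_{p\in[0,R]}(x-p)^+S_j(t,p)+\beta(1-\theta)\iint(x-p)^+a_j(t,c;dp)\,dg_j(t),\\
J_j(t,y)&=\beta(1-\theta)\max_{p\in[0,R]}(p-y)^+D_j(t,p)+\beta\theta\int_{\Omega_j}\!\int(p-y)^+b_j(t,\omega;dp)\,df(t).
\end{aligned}
\end{equation}
Both are nonnegative. The function $H_j(t,\cdot)$ is nondecreasing, $\beta\|\nu_j\|$-Lipschitz, and vanishes for $x\leq0$. The function $J_j(t,\cdot)$ is nonincreasing, $\beta\|\mu\|$-Lipschitz, and vanishes at $R$. The dynamic programming equations are
\begin{equation}\label{eq:HJB}
\begin{cases}
-\partial_tU(t,v,A)=\sum_{j\notin A}H_j\big(t,x_j(t,v,A)\big),&U(T,v,A)=v(A),\\[1mm]
-\partial_ty_j(t,c)=J_j\big(t,y_j(t,c)\big),&y_j(T,c)=c.
\end{cases}
\end{equation}

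\begin{definition}[Equilibrium]
An \emph{equilibrium} consists of continuous functions $U$ and $y_j$, with $0\leq y_j\leq R$, of nonnegative measures $f(t)$ and $g_j(t)$, and of Borel probability kernels $a_j$ and $b_j$ carried by optimal offers, which satisfy \eqref{eq:kin} and \eqref{eq:pi}--\eqref{eq:HJB}.
\end{definition}

In an equilibrium, $U\geq v(A)$, $y_j\geq c$ and $y_j(t,R)=R$. The function $y_j$ is nonincreasing in $t$, and nondecreasing and $1$-Lipschitz in $c$. We define the flow of trades and the individual trading rates by
\begin{gather*}
\Pi_j(t)=\beta\,\pi_j(t,\omega,c;dp)\,f(t)(d\omega)\,g_j(t)(dc)\quad\text{on }\Omega_j\times[0,R]^2,\\
\lambda_j^b(t,\omega)=\beta\int\tau_j\,dg_j(t),\qquad\lambda_j^s(t,c)=\beta\int_{\Omega_j}\tau_j\,df(t).
\end{gather*}
The \emph{measure of transaction prices} $h_j$ is the marginal in $p$ of $\int_0^T\Pi_j(t)\,dt$. Its mass is $\Vol_j(T)$.

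\begin{lemma}[Imitation]\label{lem:imit}
In an equilibrium, $\pi_j$ is carried by $\{y_j\leq p\leq x_j\}$ whenever $c>0$. For all $\omega\in\Omega_j$, $c\in[0,R]$ and $x,y\in\R$,
\begin{equation}\label{eq:imit}
\begin{aligned}
H_j(t,x)&\geq\beta\iint(x-p)^+\pi_j(t,\omega,\cdot\,;dp)\,dg_j(t),\\
J_j(t,y)&\geq\beta\int_{\Omega_j}\!\int(p-y)^+\pi_j(t,\cdot\,,c;dp)\,df(t),
\end{aligned}
\end{equation}
with equality when $x=x_j(t,\omega)$ and when $y=y_j(t,c)$, respectively. Consequently,
\begin{equation}\label{eq:subgrad}
H_j(t,x)\geq H_j(t,x_j)+\lambda_j^b\,(x-x_j),\qquad J_j(t,y)\geq J_j(t,y_j)-\lambda_j^s\,(y-y_j).
\end{equation}
\end{lemma}

\begin{proof}
An accepted asking price lies in $[y_j,x_j]$. An accepted bid satisfies $0<c\leq y_j\leq p\leq x_j^+$, hence $p\leq x_j$. Inserting \eqref{eq:pi} in \eqref{eq:imit} gives two terms, each bounded by the corresponding term of \eqref{eq:HJ}. At the agent's own reservation price both bounds are equalities, since his offers are optimal. In that case the positive parts can be removed, because $\nu_j\{0\}=0$. Subtracting gives \eqref{eq:subgrad}.
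\end{proof}

This is where private information enters: any agent can obtain the trades of any other agent on his side of the market.

\section{Existence}\label{sec:existence}

\begin{theorem}[Existence]\label{thm:exist}
For every $\mu$, all atomless $\nu_j$, and all $\beta,T>0$ and $\theta\in(0,1)$, there is an equilibrium.
\end{theorem}

\begin{proof}
We use the Kakutani--Fan--Glicksberg theorem \cite{Glicksberg}: a correspondence from a nonempty compact convex subset of a Hausdorff locally convex space to itself has a fixed point if its graph is closed and its values are nonempty and convex.

\medskip
\emph{Step 1: the compact set.} Let $K=\beta(\|\mu\|+N_s)$. Let $\mathcal Z$ be the set of $Z=(U,y,f,g)$ such that:
\begin{itemize}
\item $|U|\leq dR$, and $U$ is $1$-Lipschitz in $v$ and $2KdR$-Lipschitz in $t$;
\item $0\leq y_j\leq R$, $y_j$ is $KR$-Lipschitz in $t$, and its difference quotients in $c$ lie in $[\exp(-KT),1]$;
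\item $f(t)\geq0$, $\|f(t)\|=\|\mu\|$, $0\leq g_j(t)\leq\nu_j$, and $f$ and $g_j$ are Lipschitz in total variation, with constants $2K\|\mu\|$ and $K\|\nu_j\|$.
\end{itemize}
We use the uniform convergence of $U$, of $y_j$, and of the functions $t\mapsto\int\phi\,df(t)$ and $t\mapsto\int\psi\,dg_j(t)$ for each continuous $\phi$ and $\psi$. The set $\mathcal Z$ is nonempty, convex and metrizable, and it is compact by the Arzel\`a--Ascoli theorem. For $Z\in\mathcal Z$, the law of $y_j(t,\cdot)$ under $g_j(t)$ has no atoms.

The two maxima in \eqref{eq:HJ} are continuous in $(Z,t,x)$ and in $(Z,t,y)$, for $y\in[0,R]$. Indeed, along a convergent sequence $(Z^n,t_n)$, the laws of the reservation prices converge narrowly. The supply functions then converge uniformly, since their limit is continuous. For each $\eps>0$ and large $n$, the demand functions satisfy $D(p)\leq D^n(p-\eps)+\eps$ and $D^n(p)\leq D(p-\eps)+\eps$ for all $p$, so their maxima differ by at most $\eps(R+\|\mu\|)$.

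The objectives are jointly upper semicontinuous. The sets of optimal offers therefore have closed graphs, and the smallest optimal offer is a Borel function.

\medskip
\emph{Step 2: the correspondence.} Fix $Z\in\mathcal Z$ and kernels $(a,b)$ which are optimal for $Z$. Let $\mathcal Q$ and $\mathcal Q_j$ be the measures defined by the right-hand sides of \eqref{eq:kin}, and set
\[
\hat U=U+\frac1K\sum_{j\notin A}H_j(t,x_j),\quad\hat y_j=y_j+\frac1KJ_j(t,y_j),\quad\hat f=f+\frac{\mathcal Q}K,\quad\hat g_j=g_j+\frac{\mathcal Q_j}K.
\]
Define $\tilde Z$ by
\begin{equation}\label{eq:duh}
\begin{aligned}
\tilde U(t)&=\mathrm e^{-K(T-t)}v(A)+\int_t^TK\mathrm e^{-K(\sigma-t)}\,\hat U(\sigma)\,d\sigma,\\
\tilde f(t)&=\mathrm e^{-Kt}\mu\otimes\delta_\emptyset+\int_0^tK\mathrm e^{-K(t-\sigma)}\hat f(\sigma)\,d\sigma,
\end{aligned}
\end{equation}
and by the same formulas for $\tilde y_j$ and $\tilde g_j$, with data $c$ and $\nu_j$. Let $\Phi(Z)$ be the set of all $\tilde Z$ so obtained. It is nonempty, and it is convex because $\tilde Z$ is affine in $(a,b)$.

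At a fixed time, the map $(U(A))_A\mapsto(\hat U(A))_A$ does not depend on $v$, preserves order, commutes with the addition of constants, and fixes $0$. It is therefore nonexpansive in the supremum norm. The map $y\mapsto y+J_j(t,y)/K$ is nondecreasing and $1$-Lipschitz, and preserves $[0,R]$. Finally $\hat f\geq0$, $\|\hat f\|=\|\mu\|$ and $0\leq\hat g_j\leq\nu_j$. Since the formulas \eqref{eq:duh} are convex combinations, $\Phi(Z)\subset\mathcal Z$.

\medskip
\emph{Step 3: limits of bids.} Let $Z^n\to Z$ and $\tilde Z^n\to\tilde Z$, where $\tilde Z^n\in\Phi(Z^n)$ is obtained from $(a^n,b^n)$. Along a subsequence, the measures $b_j^nf^n\,dt$ and $a_j^ng_j^n\,dt$ converge narrowly. By disintegration, their limits have the form $b_jf\,dt$ and $a_jg_j\,dt$. They are carried by $\{p\leq x_j^+\}$ and $\{p\geq y_j\}$. Testing against products of continuous functions, and using that $f^n$ and $g_j^n$ converge uniformly in $t$, we get the narrow limits
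\[
P_b^n:=b_j^n\,f^n\otimes g_j^n\,dt\to P_b:=b_j\,f\otimes g_j\,dt,\qquad P_a^n:=a_j^n\,f^n\otimes g_j^n\,dt\to P_a:=a_j\,f\otimes g_j\,dt.
\]
The set $\{p=y_j\}$ is $P_b$-null, so $\1_{\{p\geq y_j^n\}}P_b^n\to\1_{\{p\geq y_j\}}P_b$. Integrating $(x_j^n-p)^+$ and using Step 1, we see that $b_j$ attains the maximal gain on average. Hence $b_j$ is optimal almost everywhere.

\medskip
\emph{Step 4: limits of asking prices.} The law of $x_j$ may have atoms, so another argument is needed. Let $P$ be a limit point of $\1_{\{p\leq x_j^n\}}P_a^n$. Then $P\leq\1_{\{p\leq x_j\}}P_a$. By Step 1 and the optimality of $a_j^n$,
\begin{align*}
\int(p-y_j)\,dP&=\int_0^T\!\!\int\max_p(p-y_j)^+D_j(t,p)\,dg_j\,dt\\
&\geq\int(p-y_j)\1_{\{p\leq x_j\}}\,dP_a\ \geq\ \int(p-y_j)\,dP.
\end{align*}
Both inequalities are thus equalities. So $a_j$ is optimal almost everywhere, and $P=\1_{\{p\leq x_j\}}P_a$ on $\{p>y_j\}$.

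The remaining set $\{y_j=p\leq x_j\}$ is $P_a$-null. Indeed, if $p=y_j<R$ is optimal, then almost no buyer has $x_j>y_j$, and the sets $\{x_j=y_j\}$ and $\{y_j=R\}$ are null. Hence $P=\1_{\{p\leq x_j\}}P_a$.

After a change on null sets, $(a,b)$ is optimal everywhere. The time marginals of all these measures have no atoms, so each term of \eqref{eq:duh} passes to the limit, and $\tilde Z\in\Phi(Z)$. Thus $\Phi$ has a fixed point. Differentiating \eqref{eq:duh} shows that it is an equilibrium.
\end{proof}

We do not claim uniqueness. The estimates below hold for all equilibria.

\section{Long-time behaviour}\label{sec:long}

\subsection{The Walrasian benchmark}

A buyer is a \emph{specialist} of good $j$, with value $s\in[0,R]$, if $v(\{j\})=s$ and $v(A)\leq s\1_{\{j\in A\}}$ for all $A$. He has no use for the other goods. Let $\V_j$ be the set of these valuations.

\begin{assumption}
There is $\rho>0$ such that, for every $j$:
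\begin{enumerate}
\item[(A1)] $\nu_j\geq\rho\,dc$ on $[0,R]$;
\item[(A2)] the image of $\mu|_{\V_j}$ under $v\mapsto v(\{j\})$ is at least $\rho\,ds$ on $[0,R]$.
\end{enumerate}
\end{assumption}

From now on (A1) is in force, and (A2) is used only where stated. For a price vector $q$, let
\[
v^*(q,A)=\max_{B\supset A}\big(v(B)-q_{B\setminus A}\big),\qquad\W(q)=\int v^*(q,\emptyset)\,d\mu+\sum_j\int(q_j-c)^+\,d\nu_j.
\]
The function $\W$ is convex, and does not increase when $q$ is projected onto $[0,R]^d$. By (A1), it is $\rho$-strongly convex on this cube. It has a unique minimizer $e$ there, which is a global minimizer, and
\begin{equation}\label{eq:convex}
\W(q)\geq\W(e)+\frac\rho2\,|q-e|^2,\qquad q\in[0,R]^d.
\end{equation}
The subgradients of $\W$ are the excess supplies. Thus $e$ is the \emph{Walrasian price} and $\W(e)$ is the Walrasian surplus. With a continuum of agents, complementarities do not prevent their existence \cite{AWW}.

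The \emph{margin} $\gamma(v)\geq0$ of a buyer is the difference between the two largest of the $2^d$ numbers $v(A)-e_A$. The margin of a seller of good $j$ is $|c-e_j|$.

\begin{assumption}
There is $M>0$ such that:
\begin{enumerate}
\item[(A3)] $\mu\{\gamma\leq\eta\}+\sum_j\nu_j\{|c-e_j|\leq\eta\}\leq M\eta$ for all $\eta>0$.
\end{enumerate}
\end{assumption}

\begin{remark}[Bounded densities]
Assumptions (A1)--(A3) hold if $\mu$ and the $\nu_j$ have densities bounded above and below by positive constants on $\V$ and on $[0,R]$. For (A3), the set $\{\gamma\leq\eta\}$ lies in finitely many slabs of width $O(\eta)$. For (A2), fix $v(\{j\})=s$. For the other nonempty baskets, choose $v(A)\in[s-R/2,s-R/4]$ if $j\in A$, and $v(A)\in[-R/4,0]$ otherwise. This gives a cube in $\V_j$ whose volume does not depend on $s$.

Assumption (A2) is much weaker than full support. It asks only for a small population of specialists, next to any other buyers.
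\end{remark}

Under (A3), almost every buyer has a unique best basket $A^*(v)$ at the prices $e$. Then $\W$ is differentiable at $e$, and $\nabla\W(e)=0$ defines the \emph{Walrasian volumes}
\[
Q_j=\mu\{j\in A^*(v)\}=\nu_j([0,e_j]).
\]
If (A2) also holds, then $Q_j>0$. Otherwise $e_j=0$ by (A1), and every specialist of $j$ with $s>0$ would demand $j$.

For any trading rule, the realized surplus and the \emph{loss} are
\[
W=\int v(A)\,df(T)-\sum_j\int c\,d\big(\nu_j-g_j(T)\big),\qquad L=\W(e)-W.
\]
By \eqref{eq:vol}, the loss is a sum of nonnegative terms:
\begin{equation}\label{eq:loss}
\begin{aligned}
L={}&\int\big(v^*(e,\emptyset)-v(A)+e_A\big)\,df(T)\\
&+\sum_j\Big[\int(e_j-c)^+dg_j(T)+\int(c-e_j)^+d\big(\nu_j-g_j(T)\big)\Big].
\end{aligned}
\end{equation}
Under (A3), the mass of the \emph{misallocated} agents is
\[
\N=f(T)\{A\neq A^*(v)\}+\sum_j\Big[g_j(T)([0,e_j])+\big(\nu_j-g_j(T)\big)((e_j,R])\Big].
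\]
Each of them contributes at least his margin to \eqref{eq:loss}, and a mass at least $\N-M\eta$ of them have a margin above $\eta$. Therefore
\begin{equation}\label{eq:NL}
L\geq\int_0^\infty(\N-M\eta)^+d\eta=\frac{\N^2}{2M}.
\end{equation}
We also have $|\Vol_j(T)-Q_j|\leq\N$.

\subsection{The price bracket}

In the rest of this section we fix an equilibrium, and set $\kappa=\beta\theta(1-\theta)$. For $s\in[0,R]$, let $\xi_j(t,s)$ solve
\[
\partial_t\xi_j=H_j(t,\xi_j),\qquad\xi_j(T,s)=s.
\]
This function is nondecreasing in both variables and $1$-Lipschitz in $s$, and $0\leq\xi_j\leq s$. We define
\[
X_j(t)=\xi_j(t,R),\qquad Y_j(t)=y_j(t,0),\qquad\Delta_j=X_j-Y_j.
\]
The function $X_j$ is nondecreasing, and $Y_j$ is nonincreasing.

\begin{lemma}[Bounds on the values]\label{lem:values}
For all $t$, $v$ and $A$:
\begin{enumerate}
\item[(i)] $x_j(t,v,A)\leq X_j(t)$ for $j\notin A$, and $U(t,v,A)\geq v^*(X(t),A)$;
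\item[(ii)] $U(t,v,A)\leq v^*(q,A)+\sum_{j\notin A}\big(q_j-\xi_j(t,q_j)\big)$ for every $q\in[0,R]^d$;
\item[(iii)] a specialist of $j$ with value $s$ has $x_j(t,v,\emptyset)=\xi_j(t,s)$, and $x_i(t,v,\emptyset)\leq0$ for $i\neq j$;
\item[(iv)] $\Delta_j(t)>0$.
\end{enumerate}
In particular, almost all trades of good $j$ at time $t$ take place in $[Y_j(t),X_j(t)]$.
\end{lemma}

\begin{proof}
Fix $v$. The first system in \eqref{eq:HJB} has a comparison principle: subsolutions lie below $U$, and supersolutions above it, if they do so at time $T$. This follows from Gronwall's lemma, by descending induction on $|A|$, since each $H_j$ is nondecreasing and Lipschitz.

(i) Put $\underline U(A)=U(A+j)-X_j$ if $j\notin A$, and $\underline U(A)=U(A)$ otherwise. Since $\dot X_j=H_j(t,X_j)$, the function $\underline U$ solves the same equations as $U$. At time $T$ it is at most $v$, because $v(A+j)-R\leq v(A)$. Hence $x_j\leq X_j$. Adding the goods of $B\setminus A$ one at a time, and using $U(B)\geq v(B)$, gives the second claim.

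(ii) Call $\overline U$ the right-hand side. Since $v^*(q,A+j)-q_j\leq v^*(q,A)$, we have $\overline U(A+j)-\overline U(A)\leq\xi_j(t,q_j)$. Moreover $-\partial_t\overline U(A)=\sum_{j\notin A}H_j(t,\xi_j(t,q_j))$ and $\overline U(T,A)\geq v(A)$. So $\overline U$ is a supersolution.

(iii) Apply (ii) with $q_j=s$ and all other prices equal to $0$. This gives $U(A)\leq s$ if $j\in A$, and $U(A)\leq s-\xi_j(t,s)$ otherwise. In particular $U(\{j\})=s$. The function $z=s-U(\emptyset)$ then satisfies $\dot z\geq H_j(t,z)$ and $z(T)=s$, so $z\leq\xi_j(t,s)$. Thus $U(\emptyset)=s-\xi_j(t,s)$, and both claims follow.

(iv) All $y_j$ and all asking prices are at least $Y_j$. All $x_j$ and all bids are at most $X_j$. By \eqref{eq:HJ},
\[
0\leq\dot\Delta_j=H_j(t,X_j)+J_j(t,Y_j)\leq\beta\big(\|\nu_j\|+\|\mu\|\big)\Delta_j^+.
\]
If $\Delta_j(t)\leq0$ for some $t$, then $\Delta_j(T)\leq0$ by Gronwall's lemma. But $\Delta_j(T)=R$.
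\end{proof}

By \eqref{eq:kin}, $g_j(t)=n_j(t,\cdot)\,\nu_j$, and the buyers with an empty basket have distribution $m(t,\cdot)\,\mu$, where
\[
n_j(t,c)=\exp\Big(-\int_0^t\lambda_j^s(\sigma,c)\,d\sigma\Big),\qquad m(t,v)=\exp\Big(-\int_0^t\sum_i\lambda_i^b(\sigma,v,\emptyset)\,d\sigma\Big).
\]

\begin{lemma}[Supply and demand do not dry up]\label{lem:depth}
At interior points of differentiability,
\begin{equation}\label{eq:env}
\partial_cy_j(0,c)=n_j(T,c),\qquad\partial_s\xi_j(0,s)=m(T,v)\quad\text{for }v\in\V_j\text{ with value }s.
\end{equation}
For all $t\in[0,T]$ and $p\in[0,R]$,
\[
S_j(t,p)\geq\rho\,\big(p-Y_j(0)\big)^+\ \text{ under (A1)},\qquad D_j(t,p)\geq\rho\,\big(X_j(0)-p\big)^+\ \text{ under (A2)}.
\]
\end{lemma}

\begin{proof}
\emph{Sellers.} Let $z(t)=y_j(t,c')-y_j(t,c)$. By \eqref{eq:subgrad}, $\dot z\leq\lambda_j^s(t,c)\,z$, so $n_j(t,c)\,z(t)$ is nonincreasing. Hence, for all $c'$,
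\[
y_j(0,c')-y_j(0,c)\geq n_j(T,c)\,(c'-c).
\]
Letting $c'\to c$ from both sides gives the first identity. For $p\in[Y_j(0),R]$, choose $c_p$ with $y_j(0,c_p)=p$. Every $c\leq c_p$ has $y_j(t,c)\leq p$, so
\[
S_j(t,p)\geq\int_{[0,c_p]}n_j(t,c)\,d\nu_j\geq\rho\int_0^{c_p}n_j(T,c)\,dc=\rho\,\big(p-Y_j(0)\big).
\]

\emph{Buyers.} For a specialist of $j$, Lemmas \ref{lem:imit} and \ref{lem:values}(iii) give $\lambda_i^b(t,v,\emptyset)=0$ when $i\neq j$. By \eqref{eq:subgrad}, the function $m(t,v)\big(\xi_j(t,s')-\xi_j(t,s)\big)$ is then nondecreasing. Hence $\xi_j(0,s')-\xi_j(0,s)\leq m(T,v)(s'-s)$, which gives the second identity. For $p\in[0,X_j(0)]$, choose $s_p$ with $\xi_j(0,s_p)=p$. The specialists with $s\geq s_p$ and an empty basket have $x_j\geq p$ at all times, so
\[
D_j(t,p)\geq\rho\int_{s_p}^R\partial_s\xi_j(0,s)\,ds=\rho\,\big(X_j(0)-p\big).\qedhere
\]
\end{proof}

In words, two sellers can have different reservation prices only to the extent that they risk going home unsold. Those who do go home unsold are available throughout the day.

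\begin{theorem}[Price bracket]\label{thm:bracket}
Let $t<T$. Under (A1),
\[
X_j(t)-Y_j(0)\leq\frac4{\beta\theta\rho\,(T-t)}.
\]
Under (A1) and (A2),
\[
\Delta_j(t)\leq\frac4{\kappa\rho\,(T-t)}.
\]
\end{theorem}

\begin{proof}
Let $z(t)=X_j(t)-Y_j(0)\geq\Delta_j(0)>0$. Using the bid $p=Y_j(0)+z/2$ in \eqref{eq:HJ}, and Lemma \ref{lem:depth},
\[
\dot z=H_j(t,X_j)\geq\frac{\beta\theta\rho}4\,z^2.
\]
Integrating $-\frac d{dt}(1/z)$ from $t$ to $T$ gives the first bound. Under (A2), the asking price $(X_j(0)+Y_j(t))/2$ gives in the same way
\[
X_j(0)-Y_j(t)\leq\frac4{\beta(1-\theta)\rho\,(T-t)}.
\]
The two left-hand sides add up to $\Delta_j(t)+\Delta_j(0)$.
\end{proof}

\subsection{A Lyapunov functional}

A narrow bracket does not yet locate the price. For this we split the loss into a past and a future part. For $q\in[0,R]^d$, let
\[
r_q(v,A)=v^*(q,\emptyset)-v^*(q,A)+q_A=\max_B\big(v(B)-q_B\big)-\max_{B\supset A}\big(v(B)-q_B\big).
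\]
This is the regret, at the prices $q$, of having already bought $A$. It vanishes for $A=\emptyset$ and is nondecreasing in $A$. Define
\begin{align*}
\Reg(t,q)&=\int r_q\,df(t)+\sum_j\int(c-q_j)^+\,d\big(\nu_j-g_j(t)\big),\\
\G(t,q)&=\int\big(v^*(q,A)-U\big)\,df(t)+\sum_j\int\big(\max(q_j,c)-y_j\big)\,dg_j(t).
\end{align*}
The functional $\G$ is the total amount that the agents would gain if they could finish their trades at the prices $q$ instead of bargaining.

\begin{lemma}[Decomposition of the loss]\label{lem:decomp}
For all $t$ and $q$,
\begin{equation}\label{eq:decomp}
L+\frac\rho2\,|q-e|^2\leq\W(q)-W=\Reg(t,q)+\G(t,q).
\end{equation}
The function $\G(\cdot,q)$ is nonnegative and nonincreasing, and
\begin{equation}\label{eq:Gdot}
-\partial_t\G(t,q)=\sum_j\int\Big(r_q(v,A+j)-r_q(v,A)+(c-q_j)^+\Big)\,d\Pi_j(t).
\end{equation}
\end{lemma}

\begin{proof}
By \eqref{eq:HJB} and the equality case of \eqref{eq:imit},
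\[
\int\partial_tU\,df=-\sum_j\int(x_j-p)\,d\Pi_j,\qquad\int\partial_ty_j\,dg_j=-\int(p-y_j)\,d\Pi_j.
\]
A trade raises the buyer's value by $x_j$ and removes a seller of value $y_j$. The product rule, which follows from the integral forms of the equations by Fubini's theorem, therefore gives
\begin{equation}\label{eq:money}
\frac d{dt}\int U\,df=\sum_j\int p\,d\Pi_j,\qquad\frac d{dt}\int y_j\,dg_j=-\int p\,d\Pi_j.
\end{equation}
So $E=\int U\,df+\sum_j\int y_j\,dg_j$ is constant. At time $T$ it equals $W+\sum_j\int c\,d\nu_j$. By \eqref{eq:vol},
\[
\Reg+\G=\int v^*(q,\emptyset)\,d\mu+\sum_j\int\max(q_j,c)\,d\nu_j-E=\W(q)-W.
\]
With \eqref{eq:convex}, this is \eqref{eq:decomp}. Applying \eqref{eq:kin} to $\Reg$ gives \eqref{eq:Gdot}, whose integrand is nonnegative. Finally, $\G(T,q)\geq0$ by the terminal conditions.
\end{proof}

The next lemma deals with complementarities. The reference price is chosen close to the top of each bracket. A buyer who would gain by completing his basket at that price must then be ready to pay at least the middle of the bracket for \emph{one} of the missing goods.

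\begin{lemma}[Unrealized gains widen the brackets]\label{lem:diss}
Let $q_j(t)=X_j(t)-\Delta_j(t)/(2d)$. For almost every $t$,
\[
\G\big(t,q(t)\big)\leq\frac{2d}\kappa\sum_j\dot\Delta_j(t).
\]
\end{lemma}

\begin{proof}
\emph{Sellers.} Since $y_j\geq c$, we have $\max(q_j,c)-y_j\leq\Delta_j\1_{\{y_j\leq q_j\}}$. The sellers of $j$ therefore contribute at most $\Delta_jS_j(t,q_j)$. Using the bid $q_j$ in \eqref{eq:HJ},
\[
\Delta_j\,S_j(t,q_j)\leq\frac{2d}{\beta\theta}\,H_j(t,X_j)=\frac{2d}{\beta\theta}\,\dot X_j.
\]

\emph{Buyers.} Consider a state with $\zeta:=v^*(q,A)-U(A)>0$, and let $B\supset A$ attain $v^*(q,A)$. Since $U(A)\geq v(A)$, we have $B\neq A$. Choose $j\in B\setminus A$ with the largest $\Delta_j$. By Lemma \ref{lem:values}(i),
\[
U(A+j)\geq v(B)-X_{B\setminus A}+X_j=v^*(q,A)+X_j-\sum_{i\in B\setminus A}\frac{\Delta_i}{2d}\geq v^*(q,A)+X_j-\frac{\Delta_j}2.
\]
Thus $X_j\geq x_j\geq\zeta+X_j-\Delta_j/2$. It follows that $\zeta\leq\Delta_j/2$ and $x_j\geq Y_j+\Delta_j/2$. The buyers therefore contribute at most
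\[
\sum_j\frac{\Delta_j}2\,D_j\Big(t,Y_j+\frac{\Delta_j}2\Big)\leq\sum_j\frac{J_j(t,Y_j)}{\beta(1-\theta)}=\sum_j\frac{-\dot Y_j}{\beta(1-\theta)}.
\]
Adding the two contributions gives the result.
\end{proof}

\begin{lemma}[Transaction prices]\label{lem:prices}
Under (A1),
\[
\int|p-e_j|\,dh_j\leq\|\nu_j\|\Big(2\sqrt{2L/\rho}+\big(e_j-Y_j(0)\big)^+\Big).
\]
\end{lemma}

\begin{proof}
For a measurable function $\varphi:[0,\ell]\to[0,1]$, we have $u\geq\int_0^u\varphi$, hence
\begin{equation}\label{eq:bath}
\int_0^\ell u\,\varphi(u)\,du\geq\frac12\Big(\int_0^\ell\varphi\Big)^2.
\end{equation}
Let $w(t)=y_j(t,e_j)-e_j\geq0$. Since $y_j(0,R)=R$, \eqref{eq:env} gives $w(0)=\int_{e_j}^R(1-n_j(T,c))\,dc$. The last term of \eqref{eq:loss}, with \eqref{eq:bath}, shows that $L\geq\rho\,w(0)^2/2$.

Integrating the second inequality of \eqref{eq:imit} against $g_j$, we obtain
\[
\frac d{dt}\big(w\,\|g_j\|\big)\leq-\int\big((p-e_j-w)^++w\big)\,d\Pi_j\leq-\int(p-e_j)^+\,d\Pi_j.
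\]
Hence $\int(p-e_j)^+dh_j\leq\|\nu_j\|\,w(0)\leq\|\nu_j\|\sqrt{2L/\rho}$. Next, \eqref{eq:money} gives $\int p\,dh_j=\int y_j(0,c)\,d\nu_j-\int c\,dg_j(T)$, so that
\[
\int(e_j-p)\,dh_j\leq\int\big(\max(e_j,c)-y_j(0,c)\big)\,d\nu_j\leq\|\nu_j\|\,\big(e_j-Y_j(0)\big)^+.
\]
We conclude with $|p-e_j|=2(p-e_j)^++(e_j-p)$.
\end{proof}

\subsection{Main results}

Convergence requires no assumption on the distribution of the buyers.

\begin{theorem}[Walrasian limit]\label{thm:general}
Under (A1), for every $\mu$, every equilibrium satisfies
\[
L+\frac\rho2\,|X(0)-e|^2\leq\frac{4N_s}{\theta\rho\,\beta T}.
\]
Moreover $\int|p-e_j|\,dh_j=O\big((\beta T)^{-1/2}\big)$ as $\beta T\to\infty$, uniformly over equilibria.
\end{theorem}

\begin{proof}
Take $t=0$ and $q=X(0)$ in \eqref{eq:decomp}. Then $\Reg=0$. By Lemma \ref{lem:values}(i), the buyers contribute at most $0$ to $\G$. The sellers of $j$ contribute at most $\|\nu_j\|\Delta_j(0)$, and $\Delta_j(0)\leq4/(\beta\theta\rho T)$ by Theorem \ref{thm:bracket}. The last claim follows from Lemma \ref{lem:prices}, since $e_j-Y_j(0)\leq|X_j(0)-e_j|+\Delta_j(0)$.
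\end{proof}

\begin{theorem}[Quadratic efficiency]\label{thm:main}
Assume (A1), (A2) and (A3). There is a constant $C$, depending only on $d$, $\theta$, $\rho$ and $M$, such that, for all $\beta,T>0$, every equilibrium has the following properties.
\begin{enumerate}
\item[(i)] The loss satisfies $\displaystyle L\leq\frac C{(\beta T)^2}$.
\item[(ii)] For $t<T$, all points of the bracket $[Y_j(t),X_j(t)]$ lie within $\displaystyle\frac C{\beta(T-t)}$ of $e_j$.
\item[(iii)] $\displaystyle|\Vol_j(T)-Q_j|\leq\N\leq\frac C{\beta T}$ \ and \ $\displaystyle\int|p-e_j|\,dh_j\leq\frac{C\,\|\nu_j\|}{\beta T}$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\eps=8/(\kappa\rho T)$. By Theorem \ref{thm:bracket}, $0<\Delta_j\leq\eps$ on $[0,T/2]$.

\medskip
\emph{Step 1: a quiet moment.} We have $\int_0^{T/2}\sum_j\dot\Delta_j\,dt<d\eps$. So there is $t_0\in[0,T/2]$ at which Lemma \ref{lem:diss} holds and $\sum_j\dot\Delta_j(t_0)\leq2d\eps/T$. Fix $q=q(t_0)$ for the rest of the proof. Then
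\begin{equation}\label{eq:G0}
\G(t_0,q)\leq\frac{4d^2\eps}{\kappa T}=\frac{\rho\,d^2\eps^2}2.
\end{equation}
It remains to bound the regret $\Reg(t_0,q)$ of the earlier trades.

\medskip
\emph{Step 2: late bargains are worth little.} A buyer might acquire a wrong good early, in the hope of finding its complements cheaply near the deadline. To control this, we show that
\begin{equation}\label{eq:option}
q_j-\xi_j(t,q_j)\leq(d+1)\,\eps\qquad\text{for all }t\text{ and }j.
\end{equation}
Put $\bar y=Y_j(t_0)\leq q_j$. A specialist of $j$ with value $s<\bar y$ does not trade before $t_0$. He later makes a first purchase, necessarily of good $j$, with probability $1-m(T,v)$. This purchase creates the regret $r_q(v,\{j\})\geq q_j-s\geq\bar y-s$.

We integrate \eqref{eq:Gdot} over $[t_0,T]$ and keep only these trades. By (A2), \eqref{eq:env} and \eqref{eq:bath},
\[
\G(t_0,q)\geq\rho\int_0^{\bar y}(\bar y-s)\big(1-\partial_s\xi_j(0,s)\big)\,ds\geq\frac\rho2\,\big(\bar y-\xi_j(0,\bar y)\big)^2.
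\]
With \eqref{eq:G0}, this gives $\bar y-\xi_j(0,\bar y)\leq d\eps$. Since $q_j\leq\bar y+\eps$ and $\xi_j(t,q_j)\geq\xi_j(0,\bar y)$, we obtain \eqref{eq:option}.

\medskip
\emph{Step 3: early mistakes are small.} Let $t\leq t_0$ and $j\notin A$. Since $X_i(t)\leq q_i+\eps/(2d)$ for all $i$, Lemma \ref{lem:values}(i)--(ii) and \eqref{eq:option} give
\[
U(t,v,A)\geq v^*(q,A)-\frac\eps2,\qquad U(t,v,A+j)\leq v^*(q,A+j)+(d^2-1)\,\eps.
\]
A purchase of $j$ at time $t$ requires $x_j\geq Y_j(t)\geq q_j-\eps$. For such a purchase,
\[
r_q(v,A+j)-r_q(v,A)=q_j+v^*(q,A)-v^*(q,A+j)\leq\Big(d^2+\frac12\Big)\eps\leq2d^2\eps.
\]
The set $\{r_q(v,A)>2d^2\eps|A|\}$ has no initial mass, and by \eqref{eq:kin} it receives none before $t_0$. Thus, with $\eta=2d^3\eps$, we have $r_q\leq\eta$ for $f(t_0)$-almost every buyer.

Likewise, a seller who has sold before $t_0$ has $c\leq X_j(t_0)$, so that $(c-q_j)^+\leq\eta$.

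\medskip
\emph{Step 4: early mistakes are rare.} Let $\delta=\sum_j|q_j-e_j|$. If $0<r_q(v,A)\leq\eta$, then two distinct baskets are within $\eta$ of the optimum at the prices $q$. One of them, $B$, differs from $A^*=A^*(v)$. Therefore
\[
\gamma(v)\leq\big(v(A^*)-e_{A^*}\big)-\big(v(B)-e_B\big)\leq\big(v(A^*)-q_{A^*}\big)-\big(v(B)-q_B\big)+\delta\leq\eta+\delta.
\]
A seller with $0<c-q_j\leq\eta$ also has a margin of at most $\eta+\delta$. By (A3),
\begin{equation}\label{eq:R0}
\Reg(t_0,q)\leq M\eta\,(\eta+\delta).
\end{equation}

\medskip
\emph{Step 5: conclusion.} Insert \eqref{eq:G0} and \eqref{eq:R0} in \eqref{eq:decomp}. Using $|q-e|^2\geq\delta^2/d$ and $M\eta\delta\leq\rho\delta^2/(4d)+dM^2\eta^2/\rho$, we find
\begin{equation}\label{eq:final}
L+\frac\rho{4d}\,\delta^2\leq\Big(\frac{\rho d^2}2+4d^6M+\frac{4d^7M^2}\rho\Big)\Big(\frac8{\theta(1-\theta)\rho\,\beta T}\Big)^2.
\end{equation}
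This proves (i), and shows that $\delta\leq C/(\beta T)$.

The brackets increase with time, and the bracket at time $t_0$ contains $q_j$. Every point of the bracket at time $t$ is therefore within $\max(\eps,\Delta_j(t))+\delta$ of $e_j$. Now (ii) follows from Theorem \ref{thm:bracket}. Finally, (iii) follows from \eqref{eq:NL} and Lemma \ref{lem:prices}, using (i) and the case $t=0$ of (ii).
\end{proof}

\begin{remark}
For given $\rho$ and $M$, the bound \eqref{eq:final} is polynomial in the number of goods, although there are $2^d$ baskets. Bargaining power affects only the constant.
\end{remark}

\section{Optimality of the rate}\label{sec:optimal}

We now compare equilibria with other trading rules, under the same meeting process \eqref{eq:kin}. A general rule may be chosen by a planner who observes all valuations and costs, and who ignores incentives.

A rule is \emph{price-taking} at a posted price vector $q$ if $\tau_j=\1_{\{j\in A^q(v)\}}\1_{\{c\leq q_j\}}$, where $A^q(v)$ is a Borel choice of a best basket at the prices $q$. Each agent then carries out his demand or his supply at the first opportunity.

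\begin{theorem}[Lower bounds]\label{thm:lower}
Assume (A1), (A2) and (A3), and fix a good $j$.
\begin{enumerate}
\item[(i)] Every trading rule satisfies
\[
\N\geq\frac{Q_j}{1+Q_j\beta T},\qquad L\geq\frac1{2M}\Big(\frac{Q_j}{1+Q_j\beta T}\Big)^2.
\]
\item[(ii)] Every price-taking rule, at any posted prices, satisfies
\[
L\geq\frac{c_0}{1+\|\nu_j\|\,\beta T},\qquad c_0=\min\Big(\int(e_j-c)^+d\nu_j,\ \int_{\{j\in A^*(v)\}}\gamma\,d\mu\Big)>0.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Let $z(t)$ be the mass of the trades of good $j$ made before $t$ between a buyer with $j\in A^*(v)$ and a seller with $c\leq e_j$. At time $t$, at most $Q_j-z$ of these buyers still lack the good, and at most $Q_j-z$ of these sellers remain. Hence $\dot z\leq\beta(Q_j-z)^2$, and
\[
Q_j-z(T)\geq\frac{Q_j}{1+Q_j\beta T}.
\]
The left-hand side counts the sellers with $c\leq e_j$ who have not sold, or who have sold to a buyer with $j\notin A^*(v)$. In the first case the seller is misallocated. In the second case the buyer is, and he buys $j$ only once. So $\N\geq Q_j-z(T)$, and \eqref{eq:NL} gives the bound on $L$.

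(ii) Consider the mass of the buyers who still demand $j$, and that of the sellers who still supply it. Their difference is constant. The smaller of the two, $u(t)$, satisfies $\dot u\leq-\beta u^2$ and $u(0)\leq\|\nu_j\|$. Hence
\[
\exp\Big(-\beta\int_0^Tu\,dt\Big)\geq\frac1{1+\|\nu_j\|\,\beta T}.
\]
Every agent on the other side trades good $j$ at a rate of at most $\beta u(t)$, so he fails to trade it with at least this probability. If that side consists of the sellers, we use the second term of \eqref{eq:loss}. If it consists of the buyers, we use the first term. The constant $c_0$ is positive because $Q_j>0$ and almost all margins are positive.
\end{proof}

By Theorems \ref{thm:main} and \ref{thm:lower}, under (A1)--(A3) and for $\beta T\geq1$, the loss of every equilibrium is of exact order $(\beta T)^{-2}$. It is within a constant factor of the smallest loss that a planner can achieve.

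\begin{remark}[Why bargaining does better than posted prices]
Random meetings always leave a mass of order at least $1/(\beta T)$ misallocated. Under price-taking, a seller with a large margin is as likely to be rationed as a seller with a small one. Under bargaining, an agent with much to lose can accept a worse price as the deadline approaches. By Theorems \ref{thm:main}(i) and \ref{thm:lower}(i), the average margin of the misallocated agents is then only $O(1/(\beta T))$.
\end{remark}

\section{Conclusion}

When the costs have densities bounded below, rational bargaining brings all the markets of the souk to the Walrasian outcome, although trades are final, nobody enters, and goods may be complements. Under (A1)--(A3), it does so with the smallest order of loss that random meetings allow. The biases of volume and price which mechanical concessions can leave in \cite{RD} are then at most inversely proportional to the number of meetings.

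Several questions remain open. We do not know whether the quadratic rate holds without specialists, or when sellers also face complementarities, since Lemma \ref{lem:diss} treats the two sides differently. Purchases of several units of the same good, income effects and finite populations are not covered. Finally, our agents know the distributions of values and costs. A souk in which they must learn these from their own meetings would come closer to Smale's question.

\end{document}
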